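# A Dichotomy for the Best Choice of Weights in Locating Weighted Centers in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted center of the solution set of a linear program does not determine its weights. We ask whether this freedom can shorten the route to the center. The answer depends on the neighborhood of the weighted central path. We consider primal-dual neighborhoods that allow the $j$-th complementarity product a two-sided relative deviation $\varphi(\min(w)/w_j)\le 1/2$, where $\varphi$ is nondecreasing.

If $\inf\varphi=0$, as in the algorithm of Zhang and El-Bakry, there is a single linear program in $3r+3$ variables, with very large coefficients, on which $2^r$ line segments are needed between two fixed objective values. This holds even if the weights are chosen anew for every segment.

If $\inf\varphi>0$, then $O(n)$ segments suffice. More precisely, take a primal-dual strictly feasible program in $n$ variables and a starting level in the lower half of its objective range. Every weighted center is also the center for weights whose path is almost straight from that level on, and this path can be followed to the center with $O(n)$ segments. The order $n$ is best possible. These weights are constructed from the solution and do not provide a method for finding it.

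**Keywords:** Weighted center of the solution set, weighted central path, predictor-corrector algorithm, lower bounds.

**Abbreviated Title:** The Best Choice of Weights

## 1 Introduction

Some applications of linear programming call for an optimal solution deep inside the solution set, and weighted analytic centers are a convenient choice. Zhang and El-Bakry (Ref. 1) locate such a center by following the weighted central path, and they treat the weights as given. However, many weight vectors have the same center, and their paths can be very different. In this note we ask how short the route becomes when the weights are chosen as well as possible.

We work with the pair of problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},\tag{1}$$

where $x,z\in\mathbf R^n$ and $A$ has full row rank. Since $z$ determines $y$, we omit $y$. Let $\mathcal S$ be the set of optimal pairs $(x,z)$, and let $\mathcal F_+$ be the set of feasible pairs with $x,z>0$. We assume $\mathcal F_+\neq\emptyset$. We write $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$, and $e$ is the vector of ones. Primal displacements lie in $\ker A$ and dual displacements lie in $\operatorname{range}A^T$. They are therefore orthogonal, and the gap $x^Tz$ is affine along feasible segments.

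A weight is a vector $w>0$; positive multiples of $w$ define the same objects. Put $\mu=x^Tz/e^Tw$. The $w$-central path consists of the points of $\mathcal F_+$ with $Xz=\mu w$. Let $B$ and $N$ be the supports of $x$ and $z$ in a strictly complementary solution. As $\mu\to0$, the path converges to the *$w$-center*, which maximizes

$$\sum_{j\in B}w_j\ln x_j+\sum_{j\in N}w_j\ln z_j$$

over $\mathcal S$; see McLinden (Ref. 2) and Megiddo (Ref. 3).

A *profile* is a nondecreasing function $\varphi:(0,1]\to(0,1/2]$. It defines the neighborhood

$$\mathcal N_w^\varphi=\Big\{(x,z)\in\mathcal F_+:\ \Big|\frac{x_jz_j}{\mu w_j}-1\Big|\le\varphi\Big(\frac{\min(w)}{w_j}\Big)\ \text{ for all }j\Big\}.\tag{2}$$

Three profiles are of particular interest.

- The neighborhoods of (Ref. 1) have width proportional to $\min(w)$. They are covered by $\varphi(s)=s/2$.
- Target-following analyses (Ref. 4) scale by $\sqrt{\min(w)}$. The region $\|\mathrm{diag}(w)^{-1/2}(Xz/\mu-w)\|\le\frac12\sqrt{\min(w)}$ is covered by $\varphi(s)=\sqrt s/2$.
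- A constant profile $\beta$ gives the *relative* neighborhood $\mathcal N_w^\beta$.

A *$\varphi$-polygon* is a polygonal curve each of whose segments lies in $\mathcal N_w^\varphi$ for some $w$. The weight may differ from segment to segment, and the gap need not decrease.

If $\inf\varphi=0$, we give a linear program on which every $\varphi$-polygon between two fixed objective values has exponentially many segments (Theorem 3.1). If $\inf\varphi>0$, then $O(n)$ segments and one suitable weight lead to any prescribed weighted center, from any level in the lower half of the objective range (Theorem 4.1).

The closest earlier work is the exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig (Ref. 5) for $w=e$. It was extended to self-concordant barriers in (Refs. 6, 7), and the number of segments was studied systematically in (Ref. 8). In those extensions the barrier parameter is fixed first, and the linear program is chosen afterwards. The weighted logarithmic barrier has parameter $e^Tw/\min(w)$, so they do not give one program that is hard for all weights. Their proofs show that the primal path winds, and Theorem 4.1 shows that no program has this property uniformly in $w$. Theorem 3.1 therefore needs an additional primal-dual argument. That weights, in the form of repeated constraints, can make the path *longer* was shown by Deza, Nematollahi and Terlaky (Ref. 9).

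Section 2 describes the algorithms. Section 3 treats profiles with $\inf\varphi=0$, and Section 4 treats relative neighborhoods. Section 5 closes with some remarks.

## 2 Predictor-Corrector Algorithms

The algorithms considered here descend from that of Mizuno, Todd and Ye (Ref. 10). Their directions solve

$$\Delta x\in\ker A,\qquad\Delta z\in\operatorname{range}A^T,\qquad Z\Delta x+X\Delta z=f,\tag{3}$$

with $f=-Xz$ for a predictor and $f=\mu w-Xz$ for a corrector. Write $\Delta X=\mathrm{diag}(\Delta x)$. After a predictor step of length $\alpha<1$, the value of $\mu$ is multiplied by $1-\alpha$, and the residual $Xz/\mu-w$ becomes

$$\Big(\frac{Xz}{\mu}-w\Big)+\frac{\alpha^2}{1-\alpha}\,\frac{\Delta X\Delta z}{\mu}.\tag{4}$$

In the algorithm of Zhang and El-Bakry, each predictor ends with $\|Xz/\mu-w\|\le\min(w)/2$. Each full corrector ends with $\|Xz/\mu-w\|\le\min(w)/4$, and the starting point satisfies the same bound (Ref. 1, Algorithm 3.2 and Lemma 3.2).

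**Lemma 2.1** *The steps of that algorithm form a $\varphi$-polygon for $\varphi(s)=s/2$, with two segments per iteration. If a predictor ends in $\mathcal S$, its endpoint is omitted.*

*Proof:* The norm of (4) is convex in $\alpha^2/(1-\alpha)$, so it is at most $\min(w)/2$ along the whole predictor. Along a corrector, the residual is $(1-\alpha)$ times its initial value plus $\alpha^2$ times its final value. Its norm is again at most $\min(w)/2$. The products $x_jz_j$ stay positive, so the segments lie in $\mathcal F_+$. □

We compare that algorithm with the following one, which uses the relative neighborhood.

**Algorithm 2.1 (Relative Predictor-Corrector)**

Given $w$, $\beta\in(0,1/2]$, a tolerance $\eta\in(0,1)$ and a point of the $w$-central path, repeat:

(1) Take the longest predictor step with $\alpha\le1-\eta/2$ whose segment stays in $\mathcal N_w^\beta$.

(2) Take one full corrector step.

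## 3 Neighborhoods Scaled by the Smallest Weight

In this section all weights satisfy $e^Tw=1$, so $\mu=x^Tz$. We first prove two lemmas that hold for every linear program.

**Lemma 3.1** *Suppose that $|x_jz_j/(\mu w_j)-1|\le\delta_j\le1/2$ along a segment in $\mathcal F_+$ from $(x,z)$ to $(x',z')$, oriented so that $\rho=\mu'/\mu\le1$. Put $p_j=x_j'/x_j$ and $q_j=z_j'/z_j$. Then*

(a) $\rho/3\le p_jq_j\le3\rho$ *and* $|(1-p_j)(1-q_j)|\le16\delta_j$;

(b) $\rho/51\le p_j,q_j\le17$;

(c) *if $\rho\le1/6$, then* $p_j,q_j\le1+32\delta_j$.

*Proof:* The first part of (a) is immediate. Along the segment, $x_jz_j-\mu w_j$ is a quadratic $h(\alpha)$ on $[0,1]$. Its absolute value is at most $\delta_j\mu w_j$, where $\mu$ is the initial gap. Its leading coefficient is

$$(x_j'-x_j)(z_j'-z_j)=2\big(h(0)+h(1)-2h(1/2)\big).$$

This is at most $8\delta_j\mu w_j\le16\delta_jx_jz_j$ in absolute value, which proves (a).

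If $p_j>6$, or if $p_j>1$ and $\rho\le1/6$, then $q_j\le1/2$. In either case (a) gives $p_j-1\le32\delta_j\le16$. The same holds with $p$ and $q$ exchanged. This proves (c) and the upper bound in (b). The lower bound follows from $p_jq_j\ge\rho/3$. □

The next lemma says that an index cannot pass from "$x_i$ moves" to "$z_i$ moves" in few segments if its product is much larger than the total tolerance.

**Lemma 3.2** *Consider a $\varphi$-polygon with at most $K$ segments. Let $\delta_j$ be the maximum of $|x_jz_j/(\mu w_j)-1|$ on it, each segment being taken with its own weight. Suppose that $x_i$ changes by a factor of at least $400$ along some segment, and that $z_i$ does so along some segment. Then at some point of the polygon*

$$x_iz_i\le2^{50K+6}\sum_j\delta_jx_jz_j.\tag{5}$$

*Proof:* If one segment has both properties, then $p_i,q_i\le1/400$ on it by Lemma 3.1(b). Lemma 3.1(a) gives $\delta_i\ge1/17$, and (5) follows.

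Otherwise choose a segment $I$ of the first kind and a segment $J$ of the second kind, with as few segments as possible between them. Shorten $I$ and $J$ at their outer ends until $x_i$ changes by a factor of exactly $400$ on $I$, and $z_i$ does so on $J$. On every segment from $I$ to $J$, both $x_i$ and $z_i$ now change by a factor of at most $400$. By Lemma 3.1(a), $\rho\ge400^{-2}/3$ on each of these segments. By Lemma 3.1(b), every coordinate changes on each of them by a factor of at most $153\cdot400^2<2^{25}$.

Orient $I$ and $J$ so that $\mu$ decreases, and let $(x,z)$ and $(\tilde x,\tilde z)$ be their initial points. Then

$$2^{-25K}\le\tilde z_j/z_j\le2^{25K}\quad\text{for all }j.$$

Let $p_j$ be the primal ratios on $I$ and $q_j$ the dual ratios on $J$. We have $p_i=q_i=1/400$, and both segments have $\rho\le51/400<1/6$. The primal displacement of $I$ is orthogonal to the dual displacement of $J$, so

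$$\sum_jx_j\tilde z_j(1-p_j)(1-q_j)=0.$$

The $i$-th term is at least $2^{-25K-1}x_iz_i$. By Lemma 3.1(c), the factors $1-p_j$ and $1-q_j$ lie in $[-32\delta_j,1]$. Hence the $j$-th term is at least $-32\delta_j2^{25K}x_jz_j$. This proves (5). □

We now define the hard program. For $r\ge1$ and $T>1$, let $\mathrm{LP}(r,T)$ have the variables $g,u_1,\dots,u_r,v_1,\dots,v_r$. With the abbreviations

$$u_0=g+T^2,\qquad v_0=T(g+1),$$

it reads

$$\begin{aligned}\text{minimize}\quad&g\\ \text{subject to}\quad&u_k\le u_{k-1},\quad u_k\le v_{k-1},\quad v_k\le T^{-2^{-k}}(u_{k-1}+v_{k-1})\quad(1\le k\le r),\\&g\ge0,\quad u_r\ge0,\quad v_r\ge0.\end{aligned}\tag{6}$$

The recursion is that of (Ref. 5). We have changed its two inputs so that the largest value of every slack other than $g$ is nearly constant for small $g$ and grows for large $g$.

The $n=3r+3$ slacks $x_0=g,x_1,\dots,x_{n-1}$ put (6) in the form (1), with $c^Tx=x_0$. The program has a strictly feasible point and a nonempty bounded solution set, so $\mathcal F_+\ne\emptyset$. Define functions of $g$ by

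$$U_0=u_0,\quad V_0=v_0,\quad U_k=\min(U_{k-1},V_{k-1}),\quad V_k=T^{-2^{-k}}(U_{k-1}+V_{k-1}).$$

For $j\ge1$, let $M_j(g)$ be the maximum of $x_j$ over the feasible points with objective value $g$.

Part (a) below is the usual comparison with the max central path (Ref. 8). Part (c) is the oscillation found in (Ref. 5); an elementary treatment was also given by Kaul and Végh (Ref. 11).

**Lemma 3.3** *For $\mathrm{LP}(r,T)$ and $j\ge1$, the following hold.*

(a) *Every $(x,z)\in\mathcal F_+$ with $x_0=g$ satisfies*

$$M_j(g)\,\frac{x_jz_j}{\sum_{k\ge1}x_kz_k}\le x_j\le M_j(g).$$

*For the slacks $u_r$ and $v_r$, the function $M_j$ is $U_r$ and $V_r$, respectively.*

(b) *$M_j$ is nondecreasing, $M_j(1)\le2M_j(0)$, and $M_j(T^3)\ge T\,M_j(1)$.*

(c) *At the levels $g_l=T^{\,l\,2^{1-r}}$, $l=0,\dots,2^r$,*

$$\big|\log_T(V_r/U_r)-(-1)^l2^{-r}\big|\le(r+1)\log_T2.$$

*Proof:* Feasible points satisfy $0\le u_k\le U_k$ and $0\le v_k\le V_k$. We obtain feasible points by giving the variables their upper bounds up to some stage and the value zero afterwards. These points show that each $M_j$ is one of the functions $U_k,V_k$, and they identify $M_j$ for $u_r$ and $v_r$.

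Let $x'$ attain $M_j(g)$. Since $(x'-x)^Tz=c^T(x'-x)=0$ and $x_0'=x_0$, we have

$$M_j(g)z_j\le\sum_{k\ge1}x_k'z_k=\sum_{k\ge1}x_kz_k.$$

This proves (a).

The inequalities in (b) hold for $U_0$ and $V_0$. Every $U_k$ and $V_k$ is a nondecreasing, positively homogeneous function of $(U_0,V_0)$, so they hold for $M_j$.

For (c), write $g=T^{1+\theta}$ with $|\theta|\le1$, and put $a_k=\log_T(V_k/U_k)$. Then $|a_0-\theta|\le\log_T2$, and $a_k$ differs from $|a_{k-1}|-2^{-k}$ by at most $\log_T2$. Thus $a_r$ is within $(r+1)\log_T2$ of $f_r(\theta)$, where $f_0(\theta)=\theta$ and $f_k=|f_{k-1}|-2^{-k}$. By induction, for $k\ge1$ the function $f_k$ equals $(-1)^l2^{-k}$ at $\theta=-1+l\,2^{1-k}$ and is affine between these points. □

We can now prove the lower bound.

**Theorem 3.1** *Let $\varphi$ be a profile with $\inf\varphi=0$, and let $r\ge1$. Put $K=2^r$, $n=3r+3$ and $\Gamma=n2^{66K}$. Choose $\sigma\in(0,1]$ with $\varphi(\sigma)\le1/\Gamma$, and put $T=(\Gamma^3/\sigma)^K$. Then every $\varphi$-polygon of $\mathrm{LP}(r,T)$ from a point with $c^Tx\ge T^3$ to a point with $c^Tx\le1/T$ has at least $2^r$ segments.*

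*Proof:* Suppose that there are fewer than $K$ segments. Put $\omega=Xz/x^Tz$, and let $\hat\omega$ be its value at the first point. On a segment with weight $w$ we have $w/2\le\omega\le3w/2$, so each $\omega_j$ changes by a factor of at most $3$. Consequently, all values of $\omega$ and all weights used are componentwise within a factor $\Lambda=2^{3K}$ of $\hat\omega$. Let $i$ maximize $\hat\omega_j$ over $j\ge1$, and put $m=\min_{j\ge0}\hat\omega_j$.

*Step 1: Lemma 3.2 applies to $i$.* Since $n\Lambda^2\le\Gamma$, Lemma 3.3(a) gives

$$M_i(g)/\Gamma\le x_i\le M_i(g)$$

along the polygon. By Lemma 3.3(b), $x_i$ changes by a factor of at least $T/\Gamma\ge400^K$ between the levels $T^3$ and $1$. So it changes by a factor of at least $400$ along some segment.

Some part of the polygon runs from $g=1$ to $g=1/T$ while $g$ stays in $[1/T,1]$. On this part, $x_i$ varies by a factor of at most $2\Gamma$. On one of its segments, $x_0$ changes by a factor of at least $T^{1/K}\ge\Gamma^3$. Lemma 3.1 gives $\rho\le51\Gamma^{-3}$ there, and then $q_i\le6\Gamma\rho\le1/400$.

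*Step 2: $\hat\omega_i/m$ is bounded independently of $T$.* Let $\delta_j$ be as in Lemma 3.2. On each segment $\sum_j(\omega_j-w_j)=0$, and therefore

$$\delta_0\hat\omega_0\le\Lambda^2\sum_{j\ge1}\delta_j\hat\omega_j.$$

Together with (5), this gives

$$\hat\omega_i\le2^{50K+6}\Lambda^2(1+\Lambda^2)\sum_{j\ge1}\delta_j\hat\omega_j\le2^{66K}\sum_{j\ge1}\delta_j\hat\omega_j.$$

Let $j\ge1$. If $\hat\omega_j\ge\Lambda^2m/\sigma$, then $\min(w)/w_j\le\sigma$ on every segment, so $\delta_j\hat\omega_j\le\hat\omega_i/\Gamma$. Otherwise $\delta_j\hat\omega_j\le\Lambda^2m/\sigma$. Hence

$$\hat\omega_i\le2^{66K}(n-1)\max\{\hat\omega_i/\Gamma,\ \Lambda^2m/\sigma\}.$$

Since $2^{66K}(n-1)<\Gamma$, the maximum must be the second term. It follows that $\hat\omega_i\le\Gamma\Lambda^2m/\sigma$.

*Step 3: The polygon oscillates.* By Step 2, along the polygon and for every $j\ge1$,

$$\frac{\omega_j}{\sum_{k\ge1}\omega_k}\ge\frac{m}{n\Lambda^2\hat\omega_i}\ge\frac{\sigma}{\Gamma^2}.$$

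By Lemma 3.3(a), $v_r/u_r$ is within a factor $\Gamma^2/\sigma$ of $V_r/U_r$. Since $T^{1/K}2^{-r-1}>\Gamma^2/\sigma$, Lemma 3.3(c) shows that $v_r-u_r$ has the sign $(-1)^l$ whenever $g=g_l$.

The polygon first meets the levels $g_K,\dots,g_0$ in this order, so $v_r-u_r$ changes sign at least $K$ times. An affine function changes sign at most once on each segment. This is a contradiction. □

For both $\varphi(s)=s/2$ and $\varphi(s)=\sqrt s/2$ we may take $\sigma=\Gamma^{-2}$. Then $T=\Gamma^{5K}$, the data are rational, and $\ln T=O(4^r)$. Lemma 2.1 now gives the following.

**Corollary 3.1** *On $\mathrm{LP}(r,\Gamma^{5K})$, the algorithm of Zhang and El-Bakry needs at least $2^{r-1}$ iterations to reduce the objective from $T^3$ or more to $1/T$ or less. This holds for all weights and all admissible parameters and starting points.*

Such starting points exist for every $w$. The feasible ray $u_k=v_k=0$ $(k\ge1)$ has a direction $h\ge0$ with $h^Tz=h_0=1$. Hence $z_0\le1$, and $x_0\ge\mu w_0$ on the $w$-central path.

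## 4 Relative Neighborhoods

We return to an arbitrary program (1). Let $(\bar x,\bar z)$ be any strictly complementary solution, for example the center for a given weight. Its supports are $B$ and $N$. Fix $\gamma>0$ such that

$$\text{some feasible }x\text{ has }c^Tx>c^T\bar x+2\gamma.\tag{7}$$

This forces $N\neq\emptyset$. If the objective is unbounded above, every $\gamma>0$ is allowed.

We first choose a direction away from $\bar x$ by lexicographic max-min. This is the procedure that defines the nucleolus (Ref. 12), and the vectors $\zeta^k$ below play the role of Kohlberg's balancing coefficients (Ref. 13).

**Lemma 4.1** *There exist $d\in\ker A$ with $d_N>0$ and $c^Td=\gamma$, a partition $B_1,\dots,B_\ell$ of $B$, numbers $\lambda_k\ge-1/2$, and vectors $\zeta^k\in\operatorname{range}A^T$ such that, for $k=1,\dots,\ell$,*

$$d=\lambda_k\bar x\ \text{ on }B_k,\qquad\zeta^k>0\ \text{ on }B_k,\qquad\zeta^k=0\ \text{ on }B_{k+1}\cup\dots\cup B_\ell.$$

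*Proof:* By (7), some $(\hat x,\hat z)\in\mathcal F_+$ has $c^T\hat x=c^T\bar x+2\gamma$. Start with $d=(\hat x-\bar x)/2$, which satisfies $d\ge-\bar x/2$. The part $d_N$ will not change, and so neither will $c^Td=\bar z^Td$.

Suppose that $B_1,\dots,B_{k-1}$ have been chosen and that the set $C$ of remaining indices of $B$ is nonempty. Consider the problem

$$\max\{\lambda:\ d'\in\ker A,\quad d'_j=d_j\ (j\notin C),\quad d_j'\ge\lambda\bar x_j\ (j\in C)\}.$$

The pair $(d,-1/2)$ is feasible. The problem is bounded, because $\hat z-\bar z$ is orthogonal to $\ker A$ and positive on $C$. Let $(d',\lambda_k)$ be optimal.

The optimal multipliers form a vector $\zeta^k\in\operatorname{range}A^T$ with $\zeta^k_C\ge0$ and $\sum_{j\in C}\zeta^k_j\bar x_j=1$. Let $B_k$ be the support of $\zeta_C^k$, which is nonempty. By complementary slackness, $d'=\lambda_k\bar x$ on $B_k$. Replace $d$ by $d'$, which preserves $d\ge-\bar x/2$, and repeat. □

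For $\varepsilon>0$ define

$$w_j^\varepsilon=d_j\bar z_j\quad(j\in N),\qquad w^\varepsilon_j=\bar x_j\sum_{k=1}^\ell\varepsilon^k\zeta_j^k\quad(j\in B).\tag{8}$$

For small $\varepsilon$ these weights are positive, and they are of order $\varepsilon^k$ on $B_k$.

We rescale layer by layer, as in the layered least squares method of Vavasis and Ye (Ref. 14). Put $B_0=N$, and let $D_\varepsilon$ multiply the coordinates in $B_k$ by $\varepsilon^{-k}$. Let $R_k$ be the space of vectors in $\operatorname{range}A^T$ supported on $B_0\cup\dots\cup B_k$, and put $R_{-1}=\{0\}$. Choose subspaces $Y_k$ with $R_k=R_{k-1}\oplus Y_k$, and with $\zeta^k\in Y_k$ for $k\ge1$.

For $\xi=(\xi^0,\dots,\xi^\ell)\in Y_0\times\dots\times Y_\ell$, put $G_\varepsilon\xi=D_\varepsilon\sum_k\varepsilon^k\xi^k$. Explicitly,

$$(G_\varepsilon\xi)_j=\sum_{i\ge k}\varepsilon^{i-k}\xi_j^i\qquad(j\in B_k).$$

Both $G_\varepsilon$ and $\nu^\varepsilon=D_\varepsilon w^\varepsilon$ are polynomials in $\varepsilon$, and $\nu^0>0$.

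**Lemma 4.2** *If $h\in\ker A$ and $G_0\xi=-\Theta h$ for a positive diagonal matrix $\Theta$, then $h=0$ and $\xi=0$.*

*Proof:* We use induction on $k=0,\dots,\ell$. If $h$ vanishes on the layers before $B_k$, then

$$0=h^T\xi^k=-\sum_{j\in B_k}\Theta_{jj}h_j^2.$$

So $h$ and $\xi^k$ vanish on $B_k$, and $\xi^k\in R_{k-1}\cap Y_k=\{0\}$. □

Let $(x^\varepsilon(t),z^\varepsilon(t))$ be the point of the $w^\varepsilon$-central path with $\mu=t$. For $t=0$, let it be the $w^\varepsilon$-center.

**Lemma 4.3** *For small $\varepsilon>0$, the $w^\varepsilon$-center is $(\bar x,\bar z)$. As $\varepsilon\to0$,*

$$(x^\varepsilon(t),z^\varepsilon(t))\to(\bar x+td,\ \bar z)\quad\text{in }C^2[0,1].$$

*Proof:* Write $\ker A=L'\oplus L''$, where $L'=\{h\in\ker A:h_N=0\}$ and $d\in L''$. We look for the path in the form

$$x=\bar x+h'+th'',\qquad z=\bar z+\xi^0+t\sum_{k\ge1}\varepsilon^k\xi^k,$$

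with $h'\in L'$, $h''\in L''$ and $\xi^k\in Y_k$. There are $n$ unknowns. After division by $t\varepsilon^k$ on $B_k$, the equations $Xz=tw^\varepsilon$ become

$$h_j''z_j=\nu_j^\varepsilon\quad(j\in N),\qquad x_j(G_\varepsilon\xi)_j=\nu_j^\varepsilon\quad(j\in B).\tag{9}$$

This system is polynomial in the unknowns and in $(t,\varepsilon)$. For $\varepsilon=0$ and $t\in[0,1]$, it has the solution

$$h'=0,\qquad h''=d,\qquad\xi^0=0,\qquad\xi^k=\zeta^k/(1+\lambda_kt)\quad(k\ge1).$$

At this solution all factors on the left of (9) are positive.

Let $(\delta h',\delta h'',\delta\xi)$ be in the kernel of the Jacobian there. On $N$ we have $\bar z_j\delta h_j''+d_j\delta\xi_j^0=0$. The vector $\delta\xi^0$ is supported on $N$ and orthogonal to $\delta h''$. Hence $\delta\xi^0=0$ and $\delta h''_N=0$, and so $\delta h''=0$. The remaining equations have the form $G_0\delta\xi=-\Theta\,\delta h'$, and Lemma 4.2 shows that the kernel is trivial.

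By the implicit function theorem and the compactness of $[0,1]$, the solution extends smoothly to $t\in[0,1]$ and small $|\varepsilon|$. For $t,\varepsilon>0$ it gives $x,z>0$, so it is the $w^\varepsilon$-central path. This proves the convergence.

At $t=0$, the values $h'=0$, $h''=d$, $\xi=(0,\zeta^1,\dots,\zeta^\ell)$ solve (9) for every $\varepsilon$, by (8). By local uniqueness, the path ends at $(\bar x,\bar z)$. □

The upper bounds now follow. A doubly logarithmic count of predictor steps, like the one in part (3), appears in the work of Monteiro and Tsuchiya (Ref. 15).

**Theorem 4.1** *Let $(\bar x,\bar z)$ be a strictly complementary solution, let $\gamma>0$ satisfy (7), and let $\beta\in(0,1/2]$ and $\eta\in(0,1/16]$. For all sufficiently small $\varepsilon>0$, the weight $w^\varepsilon$ has center $(\bar x,\bar z)$, and the arc $0\le\mu\le1$ of its path has the following properties.*

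(1) *The objective value at $\mu=1$ is within $\eta$ of $c^T\bar x+\gamma$. The arc and its primal projection have total curvature at most $\eta$.*

(2) *The ends of the arc are joined by a polygon with at most $\lceil\pi n/\sqrt\beta\,\rceil$ segments. Apart from its last point, which is the center, the polygon lies in $\mathcal N^\beta_{w^\varepsilon}$.*

(3) *Started at $\mu=1$, Algorithm 2.1 reduces both the gap and the distance to the center by the factor $\eta$ within $O(n\ln\ln(1/\eta))$ iterations. The implied constant depends only on $\beta$.*

*Proof:* (1) This follows from Lemma 4.3, since $d\neq0$ and $c^Td=\gamma$.

(2) Consider the chord between parameters $t>t'\ge0$, with displacement $(\Delta x,\Delta z)$. At its point with parameter $\alpha$, we have $\mu=(1-\alpha)t+\alpha t'$ and

$$x_jz_j=\mu w_j^\varepsilon-\alpha(1-\alpha)\Delta x_j\Delta z_j.$$

Since $\alpha(1-\alpha)(\sqrt t+\sqrt{t'})^2\le\mu$, the relative deviation on the chord is at most

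$$\frac{|\Delta x_j\Delta z_j|}{w^\varepsilon_j(\sqrt t+\sqrt{t'})^2}.$$

For $j\in N$ this tends to zero with $\varepsilon$, by Lemma 4.3. For $j\in B_k$ we use $z^\varepsilon_j(t)=tw_j^\varepsilon/x^\varepsilon_j(t)$ and obtain the limit

$$\frac{|\lambda_k|(\sqrt t-\sqrt{t'})^2}{(1+\lambda_kt)(1+\lambda_kt')}.\tag{10}$$

If $\lambda_k>0$, then (10) equals $\sin^2(\arctan\sqrt{\lambda_kt}-\arctan\sqrt{\lambda_kt'})$. If $\lambda_k\le0$, it is at most its value for $\lambda_k=-1/2$, which is $\sinh^2(\operatorname{artanh}\sqrt{t/2}-\operatorname{artanh}\sqrt{t'/2})$. Put

$$\Psi(t)=\operatorname{artanh}\sqrt{t/2}+\sum_{\lambda_k>0}\arctan\sqrt{\lambda_kt}.$$

Since $\ell\le n-1$, we have $\Psi(1)\le\pi n/2$. Divide $[0,1]$ into $\lceil\pi n/\sqrt\beta\,\rceil$ intervals on which $\Psi$ has equal increments. On each of them, (10) is at most $\sinh^2(\sqrt\beta/2)<\beta$. The corresponding chords have the required property for small $\varepsilon$.

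(3) We use the variables $x$ and $s=D_\varepsilon z$. In (3) we then have $\Delta s=G_\varepsilon\xi$, and the right-hand sides become $-Xs$ and $\mu\nu^\varepsilon-Xs$. The quantity

$$\mu=\frac{\sum_k\varepsilon^k\sum_{j\in B_k}x_js_j}{\sum_k\varepsilon^k\sum_{j\in B_k}\nu_j^\varepsilon}$$

is continuous at $\varepsilon=0$. By Lemma 4.2, the scaled Newton system is nonsingular at $\varepsilon=0$ whenever $x,s>0$.

By (4), the step length is determined by inequalities that are linear in $\alpha^2/(1-\alpha)$, together with the cap on $\alpha$. It is continuous wherever the current relative deviations are strictly less than $\beta$. At such points, one iteration is therefore a continuous function of $(x,s,\varepsilon)$, including at $\varepsilon=0$.

We compute the iteration at $\varepsilon=0$. By Lemma 4.3, the starting point tends to the point $t=1$ of the curve

$$x(t)=\bar x+td,\qquad s(t)=\bar z\ \text{ on }N,\qquad s(t)=\frac{t\,\zeta^k}{1+\lambda_kt}\ \text{ on }B_k.$$

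On this curve $Xs=t\nu^0$ and $\mu=t$. Put $\pi_k=\lambda_kt/(1+\lambda_kt)$. Substitution shows that the predictor is

$$\Delta x=-td,\qquad\Delta s=0\ \text{ on }N,\qquad\Delta s=-(1-\pi_k)s\ \text{ on }B_k.$$

A step of length $\alpha$ leads to $x(t')$, where $t'=(1-\alpha)t$. The new $s$ is a multiple of $s(t')$ on each layer. The corrector therefore has $\Delta x=0$ and returns exactly to $(x(t'),s(t'))$.

Unless the step is capped, (4) gives

$$4\sinh^2\Big(\tfrac12\ln\frac t{t'}\Big)=\frac{\alpha^2}{1-\alpha}=\frac\beta{H(t)},\qquad H(t)=\max_k\frac{|\lambda_k|t}{(1+\lambda_kt)^2}.$$

Let $\Pi=\{0\}\cup\{-\ln\lambda_k:\lambda_k>0\}$, a set of at most $n$ points, and let $\tau$ be the distance from $\ln t$ to $\Pi$. Then $H(t)\le2\exp(-\tau)$. Hence an uncapped step satisfies

$$\ln(t/t')\ge2\operatorname{arsinh}\sqrt{\beta\exp(\tau)/8}\ge\kappa(1+\tau),$$

where $\kappa>0$ depends only on $\beta$. A capped step gives $t'\le\eta/2$.

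While $t>\eta/2$, we have $\tau\le\ln(2/\eta)$. For each integer $i\ge0$, the values of $\ln t$ with $2^i\le1+\tau<2^{i+1}$ lie in at most $n$ intervals of length $2^{i+2}$. Each interval contains at most $1+4/\kappa$ iterates with such a value of $\tau$. Summing over $i$, we reach $t\le\eta/2$ within $O(n\ln\ln(1/\eta))$ iterations.

By continuity, these finitely many iterations are well defined for small $\varepsilon>0$. Their iterates $(x,z)$ tend to the corresponding points $(\bar x+td,\bar z)$ as $\varepsilon\to0$. At such a point, the gap and the distance to the center are $t$ times their initial values. This proves (3). □

Part (2) applies to every profile with $\inf\varphi>0$, on taking $\beta=\inf\varphi$.

Part (3) applies in particular to the program of Corollary 3.1, with $\gamma=2T^3$ and $\eta=T^{-4}/4$. With suitable weights, Algorithm 2.1 covers the objective range of that corollary in $O(n^2)$ iterations. The algorithm of (Ref. 1) needs at least $2^{n/3-2}$ iterations for every weight.

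The order $n$ in part (2) cannot be improved.

**Proposition 4.1** *Consider the program that minimizes $g$ subject to $x_0=g\ge0$ and $x_j=g+10^{-8j}\ge0$, $j=1,\dots,n-1$. For every profile, a $\varphi$-polygon from $g\ge1$ to $g\le10^{-8n}$ has at least $n$ segments.*

*Proof:* Suppose that a segment joins the levels $10^{-8j+4}$ and $10^{-8j-4}$. By Lemma 3.1, it has $p_0=10^{-8}$ and $\rho\le51\cdot10^{-8}$. Since $p_j=10^{-4}$, it also has $q_j\le0.0153$.

On the first $98\%$ of this segment, the ratios satisfy $p_j,q_j\le0.04$ and $\rho\ge0.02$. This contradicts $p_jq_j\ge\rho/3$. So each of the $n-1$ disjoint open intervals $(10^{-8j-4},10^{-8j+4})$ contains the level of a vertex. □

## 5 Concluding Remarks

For the neighborhoods (2), the value of choosing the weights well is decided by whether $\inf\varphi$ is positive. If it is, the worst-case number of segments under the best weights is $\Theta(n)$, from any level satisfying (7), and the center can be prescribed. If it is not, the worst case is at least $2^{\lfloor n/3\rfloor-1}$, even with new weights at every step.

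Both results have limits. The program in Corollary 3.1 has coefficients of exponential length, so the corollary is consistent with the polynomial bound of (Ref. 1). The weights (8) are built from an optimal solution and are very unequal, and $\varepsilon$ depends on the data and on $\eta$. We make no claim about Algorithm 2.1 for general weights. Theorem 4.1 is an existence result: it shows that, for relative neighborhoods, no superlinear lower bound on the number of segments over the range (7) can hold uniformly in the weights.

## References

1. ZHANG, Y., and EL-BAKRY, A. *A modified predictor-corrector algorithm for locating weighted centers in linear programming*, Technical Report TR92-19, Rice University, 1992.
2. MCLINDEN, L. *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific Journal of Mathematics, Vol. 88, pp. 101-161, 1980.
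3. MEGIDDO, N. *Pathways to the optimal set in linear programming*, Progress in Mathematical Programming, Springer-Verlag, New York, pp. 131-158, 1989.
4. JANSEN, B., ROOS, C., TERLAKY, T., and VIAL, J.-P. *Primal-dual target-following algorithms for linear programming*, Annals of Operations Research, Vol. 62, pp. 197-231, 1996.
5. ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S., and JOSWIG, M. *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, Vol. 2, pp. 140-178, 2018.
6. ALLAMIGEON, X., GAUBERT, S., and VANDAME, N. *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.
7. ZONG, M., LEE, Y. T., and YUE, M.-C. *Short-step methods are not strongly polynomial-time*, arXiv:2201.02768, 2022.
8. ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B., and VÉGH, L. A. *Interior point methods are not worse than Simplex*, arXiv:2206.08810, 2022.
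9. DEZA, A., NEMATOLLAHI, E., and TERLAKY, T. *How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds*, Mathematical Programming, Vol. 113, pp. 1-14, 2008.
10. MIZUNO, S., TODD, M. J., and YE, Y. *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, Vol. 18, pp. 964-981, 1993.
11. KAUL, M., and VÉGH, L. A. *Markov decision processes have exponential straight line complexity*, arXiv:2612.34243, 2026.
12. SCHMEIDLER, D. *The nucleolus of a characteristic function game*, SIAM Journal on Applied Mathematics, Vol. 17, pp. 1163-1170, 1969.
13. KOHLBERG, E. *On the nucleolus of a characteristic function game*, SIAM Journal on Applied Mathematics, Vol. 20, pp. 62-66, 1971.
14. VAVASIS, S. A., and YE, Y. *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming, Vol. 74, pp. 79-120, 1996.
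15. MONTEIRO, R. D. C., and TSUCHIYA, T. *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM Journal on Optimization, Vol. 15, pp. 319-347, 2005.
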